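\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=black,linkcolor=black,urlcolor=blue}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\textbf{When Are Many Effects Jointly Resolvable?}\\[6pt]
A Two-Point Law for Symmetric Relevance Norms in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many effects are estimated together, scientific negligibility is a statement about their collective size. We ask when that statement can be decided from independent Gaussian estimates of $d$ effects with a common known standard error. Size may be measured in any norm that is invariant under permutations and sign changes, and the task is to separate norms at most $(1-\eps)\Delta$ from norms at least $(1+\eps)\Delta$.

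One index governs this problem for all such norms. Call the number of significant estimates, as a function of the critical value, the significance curve. The index $\lambda_d(\eps)$ is the smallest weighted Anderson--Darling distance between the expected curves of one negligible and one meaningful vector. The minimax sum of errors satisfies
\[
R_d^*(\eps)\le 8/\lambda_d(\eps)^2 .
\]
Conversely, let $d\to\infty$ and fix any $\eps'<\eps$. Then $R_d^*(\eps')$ stays away from zero if $\lambda_d(\eps)$ is bounded, and tends to one if $\lambda_d(\eps)\to0$. The only loss is this arbitrarily small change of margin. No logarithmic factor appears, and the constants do not depend on the norm. The law extends to arbitrary hypotheses about the unordered magnitudes, with an arbitrarily small relative margin in sizes and counts. Up to that margin, one confidence set resolves every such question that any procedure can resolve.

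We also obtain exact thresholds. For the normalized $\ell_p$ norm, with $1\le p<\infty$ not an even integer, the risk passes from one to zero at $\Delta=\kappa_p(\eps)/\sqrt{\log d}$ standard errors. The constant is positive and finite, and is the value of an extremal problem for characteristic functions.
\end{abstract}

\section{Introduction}

A study of one effect can compare that effect with a relevance threshold. A study of thousands of effects must first say how their sizes are to be combined. The average magnitude, the root mean square, the largest magnitude and the average of the largest few are all reasonable choices. Each is a symmetric norm, and each defines a different region of negligible effects.

For a regular scalar model, \citet{hait2026} showed that resolvability of a threshold $\Delta_n$ is organized by the index $\sqrt{nI_0}\,\Delta_n$, where $I_0$ is the Fisher information. Classification is impossible when the index vanishes and cannot be consistent when it is bounded. Under a uniform estimation condition it is consistent when the index diverges. The lower bound compares just two parameter values. That paper leaves higher dimensions open, noting that detection and relevance classification may have different boundaries there.

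The available high-dimensional answers treat one norm at a time and use different tools. The Euclidean norm calls for a chi-squared statistic, the $\ell_1$ norm for polynomial approximation, and sparse signals for tail counts. We ask whether these are instances of one law:

\begin{quote}
\emph{Is there a single index, computed from one negligible and one meaningful vector, that decides resolvability for every symmetric notion of relevance?}
\end{quote}

We answer this for independent Gaussian estimates with a common known standard error. The index is built from the significance curve
\[
N(t)=\#\{i:|Y_i|>t\},
\]
where $Y_1,\ldots,Y_d$ are the $z$-statistics. There are three contributions.

First, we prove a minimax lower bound for arbitrary hypotheses about the unordered magnitudes (Theorem~\ref{thm:lower}). Suppose that two vectors have expected significance curves at bounded weighted distance. Then, as $d\to\infty$, no procedure consistently separates their relative $\delta$-neighborhoods, for any fixed $\delta>0$. An elementary upper bound holds in terms of the same distance. For every symmetric norm, the two bounds give the three regimes of the scalar theory, up to an arbitrarily small change in the separation margin (Corollary~\ref{cor:regimes}).

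Second, the procedure need not be designed for the norm. A single confidence set, obtained by inverting a weighted Anderson--Darling statistic, resolves every resolvable symmetric question, again as $d\to\infty$ and up to the small margin (Corollary~\ref{cor:universal}). Its coverage is unaffected if the norm and the threshold are chosen after seeing the data.

Third, we evaluate the boundary for norms of the empirical distribution of the effects that are dominated by some $L^q$ norm, $q<\infty$ (Theorem~\ref{thm:exact}). For the normalized $\ell_p$ norm with finite $p$ not an even integer, this gives a zero--one transition with an exact constant (Corollary~\ref{cor:lp}).

\section{Related work and distinction from norm-specific tests}

Testing whether a Gaussian mean lies in an $\ell_p$ ball goes back to \citet{ingster2001}. \citet{blanchard2018} study convex null sets with Euclidean separation. They obtain rates for particular sets and pose the general description as an open problem. The closest work to ours is \citet{kania2025}, on tolerant testing in $\ell_p$ norms. They determine the $\ell_1$ separation over a range of tolerances up to logarithmic factors, and show that even norms behave differently. We keep the relative margin fixed, as \citet{hait2026} does, and allow every symmetric norm.

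For a point null, a general theory is now available. \citet{abdalla2026} bound the detection radius of an arbitrary set of directions by a correlation functional, and \citet{zheng2027} prove that this bound is sharp up to constants. In relevance classification both hypotheses are composite, and those results do not apply.

Nonsmooth norms have been estimated through moment matching and polynomial approximation \citep{lepski1999,cailow2011,hanjiao2020,collier2020}. For the $\ell_1$ norm, Cai and Low obtain a sharp constant when the means are bounded and the rate when they are not. The role of frequencies up to order $\sqrt{\log d}$ is familiar from deconvolution and from estimation of null proportions \citep{butucea2008,jin2008}. Our exact thresholds use that idea.

Two-point bounds are known to be sharp up to constants for linear functionals over convex classes \citep{donoholiu1991,polyanskiywu2019}. Those arguments rely on convexity in the mixing distribution. A general symmetric norm is a nonlinear functional of that distribution, and it may depend on a single extreme coordinate. For discrete distributions, one plug-in estimator can be rate optimal for many symmetric properties \citep{acharya2017,hanjiaoweissman2018}, although not at high accuracy \citep{han2021}. Corollary~\ref{cor:universal} is a Gaussian result in that spirit.

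The ingredients of our statistic are classical. Standardized discrepancies of distribution functions are due to \citet{anderson1952}, and minimum-distance fitting to \citet{wolfowitz1957}. Significance counts attain the sparse detection boundary through higher criticism \citep{donohojin2004}, and \citet{walther2013} averages over levels for the same purpose. \citet{brennan2020} invert a Kolmogorov--Smirnov band to count effects above a threshold. What is new here is the converse: a suitably weighted significance curve misses nothing that any other procedure could resolve with a slightly smaller margin.

\section{Statistical and scientific resolution for many effects}

\subsection{Relevance regions}

We observe
\[
Y_i=\theta_i+Z_i,\qquad i=1,\ldots,d,
\]
with independent standard normal $Z_i$. Effects and thresholds are thus measured in standard errors. If the standard error is $(nI_0)^{-1/2}$, a threshold $\Delta_n$ on the original scale becomes $\sqrt{nI_0}\,\Delta_n$. For nonempty classes $\cN,\cM\subset\R^d$, the minimax risk is
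\[
R^*(\cN,\cM)=\inf_{\phi}\Bigl\{\sup_{\theta\in\cN}E_\theta\phi+\sup_{\theta\in\cM}E_\theta(1-\phi)\Bigr\},
\]
where $\phi$ ranges over measurable rules with values in $[0,1]$.

A norm on $\R^d$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. For such a norm, a threshold $\Delta_d>0$ and a margin $\eps\in(0,1)$, put
\[
\cN_d(\eps)=\{\theta:\|\theta\|\le(1-\eps)\Delta_d\},\qquad
\cM_d(\eps)=\{\theta:\|\theta\|\ge(1+\eps)\Delta_d\},
\]
and write $R_d^*(\eps)$ for the corresponding risk. The norm may depend on $d$ in any way.

General hypotheses need a notion of margin that does not refer to a norm. Let $c_\theta(t)=\#\{i:|\theta_i|>t\}$. Two vectors $\theta$ and $\vartheta$ are \emph{$\delta$-close} if, for all $t>0$,
\[
c_\vartheta\{(1+\delta)t\}\le(1+\delta)c_\theta(t)
\quad\text{and}\quad
c_\theta\{(1+\delta)t\}\le(1+\delta)c_\vartheta(t).
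\]
Sizes and counts may each change by the factor $1+\delta$, while order and signs are ignored. Let $\cN^\delta$ be the set of vectors that are $\delta$-close to some member of $\cN$. By Appendix~A.1, $\delta$-close vectors satisfy
\begin{equation}
\|\vartheta\|\le(1+\delta)^2\|\theta\|\quad\text{for every symmetric norm.}
\label{eq:stable}
\end{equation}

\subsection{The significance curve and the resolution index}

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$, and let $p_x(t)=P(|x+Z|>t)$. The count $N(t)$ has mean and variance
\[
m_\theta(t)=\sum_ip_{\theta_i}(t),\qquad
V_\theta(t)=\sum_ip_{\theta_i}(t)\{1-p_{\theta_i}(t)\}.
\]
With the probability density $w(t)=\frac12(1+t)^{-3/2}$ on $(0,\infty)$, define
\begin{equation}
D(\theta,\tilde\theta)^2=\int_0^\infty\frac{\{m_\theta(t)-m_{\tilde\theta}(t)\}^2}{V_\theta(t)+V_{\tilde\theta}(t)}\,w(t)\,dt,
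\qquad
\lambda(\cN,\cM)=\inf_{\theta\in\cN,\ \tilde\theta\in\cM}D(\theta,\tilde\theta).
\label{eq:index}
\end{equation}
We call $\lambda$ the \emph{joint resolution index}, and abbreviate $\lambda\{\cN_d(\eps),\cM_d(\eps)\}$ to $\lambda_d(\eps)$. Two properties of $D$ will be used repeatedly.

\begin{lemma}[Variance and displacement]
\label{lem:cross}
For all $t>0$, $V_\theta(t)\le-3m_\theta'(t)$. Moreover, if $0<t_0<t_1$ and $m_{\tilde\theta}(t_1)\ge m_\theta(t_0)+\frac12$, then
\[
D(\theta,\tilde\theta)^2\ge\frac{(t_1-t_0)^2}{24(1+t_1)^{3/2}}.
\]
\end{lemma}

\begin{proof}
Let $x\ge0$. If $t\ge x$, then $p_x(t)\le2\Phi(x-t)$. If $t<x$, then $1-p_x(t)\le\Phi(t-x)$. Since $\Phi(-u)\le\sqrt{\pi/2}\,\varphi(u)$ for $u\ge0$, both cases give $p_x(t)\{1-p_x(t)\}\le3\varphi(t-x)\le-3p_x'(t)$. Summing proves the first claim.

On $[t_0,t_1]$, put $u=m_\theta(t_0)-m_\theta$ and $\tilde u=m_{\tilde\theta}-m_{\tilde\theta}(t_1)$. Both are nonnegative, and $H=m_{\tilde\theta}-m_\theta\ge\frac12+u+\tilde u$. By the first claim,
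\[
\int_{t_0}^{t_1}\frac{V_\theta+V_{\tilde\theta}}{H^2}
\le3\int_{t_0}^{t_1}\frac{u'}{(\frac12+u)^2}+3\int_{t_0}^{t_1}\frac{-\tilde u'}{(\frac12+\tilde u)^2}\le12 .
\]
Cauchy--Schwarz gives $\int_{t_0}^{t_1}H^2/(V_\theta+V_{\tilde\theta})\ge(t_1-t_0)^2/12$. Finally, $w\ge w(t_1)$ on this interval.
\end{proof}

\subsection{Confidence-set classification}

The fit of a candidate $\vartheta$ to the observed curve is
\[
A(\vartheta)^2=\int_0^\infty\frac{\{N(t)-m_\vartheta(t)\}^2}{V_\vartheta(t)}\,w(t)\,dt .
\]
This is jointly continuous in $(\vartheta,Y)$ when no $Y_i$ vanishes, so the infima used below are measurable. Fubini's theorem and the triangle inequality give
\begin{equation}
E_\theta A(\theta)^2=1,\qquad D(\theta,\vartheta)\le A(\theta)+A(\vartheta).
\label{eq:basic}
\end{equation}
By Markov's inequality, the set
\[
\mathcal C_\alpha=\{\vartheta:A(\vartheta)^2\le1/\alpha\}
\]
contains $\theta$ with probability at least $1-\alpha$. We declare the effects negligible if $\mathcal C_\alpha$ lies inside a relevance region, and meaningful if it misses the region. Otherwise we withhold judgment. On the coverage event, all such declarations are correct at once.

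\section{A joint resolution boundary}

The index uses only the first two moments of $N(t)$, one level at a time, and only one pair of vectors. The main result shows that it nevertheless limits every procedure. Limits may be taken along any sequence of dimensions tending to infinity.

\begin{theorem}[Minimax lower bound for unordered effects]
\label{thm:lower}
There is a universal constant $C$ with the following property. Let $\cN_d,\cM_d\subset\R^d$ be arbitrary nonempty classes with
\[
\limsup_{d\to\infty}\lambda(\cN_d,\cM_d)\le\Lambda<\infty .
\]
Then, for every fixed $\delta\in(0,1]$,
\[
\liminf_{d\to\infty}R^*(\cN_d^\delta,\cM_d^\delta)\ge1-\bigl\{1-\exp(-C\Lambda^2/\delta^2)\bigr\}^{1/2}.
\]
\end{theorem}

The proof perturbs each of two vectors within its margin. Random shrinkage turns closeness of the significance curves into Hellinger closeness. Resampling makes most of the observations independent and identically distributed. The largest effects cannot be resampled, since one of them may determine the norm. We show that each of them either has a counterpart in the other vector or is concealed by the noise of smaller effects.

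\begin{proof}
Choose $\theta\in\cN_d$ and $\tilde\theta\in\cM_d$ with $\limsup D(\theta,\tilde\theta)\le\Lambda$. Denote their ordered magnitudes by $a_1\ge\cdots\ge a_d$ and $b_1\ge\cdots\ge b_d$. Fix an integer $r\ge1$ and take $d>r$. We pass to subsequences freely, which is harmless for a bound on a limit inferior.

\medskip\noindent\emph{Step 1: two priors.}
Let $\pi$ be the density $30u^2(1-u)^2$ on $[0,1]$, rescaled to the interval $[1-\delta/2,\,1-\delta/4]$. Draw $\rho_1,\ldots,\rho_d$ independently from $\pi$. Put $J_i=i$ for $i\le r$. For $i>r$, draw the $J_i$ independently and uniformly from $\{r+1,\ldots,d\}$. Let $\vartheta$ have magnitudes $\rho_ia_{J_i}$, in uniformly random order and with independent fair signs. Construct $\tilde\vartheta$ from the $b_i$ in the same way.

The count $\#\{i:J_i\le k\}$ equals $k$ when $k\le r$. For $k>r$, it is a sum of independent indicators with mean $k$. By Bernstein's inequality, all these counts lie within $\delta k/2$ of $k$, except with probability at most
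\[
\beta_r=2\sum_{k>r}e^{-\delta^2k/10}.
\]
Since $1-\delta/2\ge(1+\delta)^{-1}$, the vector $\vartheta$ is then $\delta$-close to $\theta$. The same holds for $\tilde\vartheta$ and $\tilde\theta$. If $Q$ and $\tilde Q$ are the marginal laws of the data under the two priors, it follows that
\begin{equation}
R^*(\cN_d^\delta,\cM_d^\delta)\ge1-\|Q-\tilde Q\|_{\mathrm{TV}}-2\beta_r .
\label{eq:reduction}
\end{equation}

Let $k_x$ be the density of $|\rho x+Z|$, where $\rho\sim\pi$ is independent of $Z$. It satisfies $0<k_x\le1$ on $(0,\infty)$. Put
\[
\mu=\sum_{i\le d}k_{a_i},\qquad \nu=\sum_{i>r}k_{a_i},
\]
and define $\tilde\mu,\tilde\nu$ from the $b_i$. Under $Q$, the magnitudes $|Y_i|$ consist of one draw from each of $k_{a_1},\ldots,k_{a_r}$ and $d-r$ draws from $\nu/(d-r)$, all independent. Their order and the signs are uniformly random.

\medskip\noindent\emph{Step 2: the intensities $\mu$ and $\tilde\mu$ are close.}
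Write $s=(1-\rho^2)^{1/2}$ and $U_y=\rho y+sZ$. If $y$ is itself drawn as $|x+Z'|$, with $Z'$ an independent standard normal, then $|U_y|$ has density $k_x$. For a smooth even function $\psi$ with compact support, let $\Psi(y)=E\psi(U_y)$. Gaussian integration by parts gives
\[
\Psi'(y)=E\{\rho\psi'(U_y)\}=E\{\psi(U_y)\rho Z/s\}.
\]
Also $\partial_\rho\{\psi(U_y)\}=(y-\rho Z/s)\psi'(U_y)$. Integrating by parts in $\rho$ and in $Z$, we obtain
\[
y\Psi'(y)=E\bigl[\rho\,\partial_\rho\{\psi(U_y)\}\bigr]+E\Bigl\{\frac{\rho^2Z}{s}\psi'(U_y)\Bigr\}
=E\Bigl[\psi(U_y)\Bigl\{-\frac{(\rho\pi(\rho))'}{\pi(\rho)}+\frac{\rho^2(Z^2-1)}{s^2}\Bigr\}\Bigr].
\]
Adding the two identities yields
\begin{equation}
(1+y)\Psi'(y)=E\{\psi(U_y)\,\Xi\},\qquad
\Xi=\frac{\rho Z}{s}-\frac{(\rho\pi(\rho))'}{\pi(\rho)}+\frac{\rho^2(Z^2-1)}{s^2}.
\label{eq:score}
\end{equation}
The variable $\Xi$ does not depend on $y$. Since $s^2\ge\delta/4$ and $\pi$ has Fisher information of order $\delta^{-2}$, we have $E\Xi^2\le C_0/\delta^2$ for a universal $C_0$.

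Now $\int\psi\mu=\sum_iE_\theta\Psi(|Y_i|)=d\,\Psi(0)+\int_0^\infty\Psi'm_\theta$. Hence
\[
\int\psi\,(\mu-\tilde\mu)=\int_0^\infty\frac{m_\theta(y)-m_{\tilde\theta}(y)}{1+y}\,E\{\psi(U_y)\Xi\}\,dy .
\]
Both sides are integrals of $\psi$ against finite signed measures, so the identity extends to bounded measurable even $\psi$. Suppose that $\psi$ vanishes on $[-h,h]$. Cauchy--Schwarz bounds the square of the right-hand side by
\[
\int_0^\infty(V_\theta+V_{\tilde\theta})\,E\psi(U_y)^2\,dy
\ \cdot\
\int_0^\infty\frac{(m_\theta-m_{\tilde\theta})^2}{V_\theta+V_{\tilde\theta}}\,
\frac{E[\Xi^2\one\{|U_y|>h\}]}{(1+y)^2}\,dy .
\]
By Lemma~\ref{lem:cross}, the first factor is at most $3\int\psi^2(\mu+\tilde\mu)$. Taking $\psi=(\mu-\tilde\mu)/(\mu+\tilde\mu)$ on $(h,\infty)$ gives
\begin{equation}
\int_h^\infty\frac{(\mu-\tilde\mu)^2}{\mu+\tilde\mu}\le\xi(h)\,D(\theta,\tilde\theta)^2,
\qquad
\xi(h)=6\sup_{y\ge0}\frac{E[\Xi^2\one\{|U_y|>h\}]}{(1+y)^{1/2}} .
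\label{eq:chi}
\end{equation}
Here $\xi(0)\le6C_0/\delta^2$. Furthermore, $\xi(h)\to0$ as $h\to\infty$: large $y$ are controlled by the denominator, and bounded $y$ by $|U_y|\le y+|Z|$.

\medskip\noindent\emph{Step 3: the largest effects.}
Call an index $i\le r$ \emph{paired} if $a_i\to\infty$ and $b_i/a_i\to1$. Call it \emph{hidden} if, for every fixed $M$,
\[
\int_{\{\mu\le M\}}k_{a_i}\to0
\quad\text{and}\quad
\int_{\{\tilde\mu\le M\}}k_{b_i}\to0 .
\]
We claim that, along a subsequence, every $i\le r$ is paired or hidden.

Write $a=a_i$ and $b=b_i$. By symmetry, assume that $a\ge b$. If $a$ is bounded, then at least $d-r$ terms of each of $\mu$ and $\tilde\mu$ have bounded parameters. Both intensities therefore diverge uniformly on bounded sets, and $i$ is hidden.

The remaining unpaired case is $a\to\infty$ with $b\le(1-\eta)a$ for a fixed $\eta>0$. Put
\[
\zeta=\delta\eta/16,\qquad t_0=(1-\zeta)a,\qquad t_1=(1-\zeta/2)a .
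\]
For large $d$, we have $m_\theta(t_1)\ge i\,p_a(t_1)\ge i-\frac14$. If $\sum_{j\ge i}p_{b_j}(t_0)\le\frac14$, then $m_{\tilde\theta}(t_0)\le i-\frac34$. Lemma~\ref{lem:cross}, with the two vectors interchanged, would then bound $D^2$ below by a multiple of $\sqrt a$. This is impossible. Since $p_x(t)\le e^{-(t-x)^2/2}$ for $t\ge x\ge0$, we conclude that eventually
\begin{equation}
\sum_{j\ge i}\exp\{-(t_0-b_j)^2/2\}\ge\tfrac14 .
\label{eq:crowd}
\end{equation}

Let $z=\rho x+Z$, with $x$ equal to $a$ or $b$. Suppose that $|Z|\le\zeta a$ and $|\rho'-\rho|\le\zeta$. For $j\ge i$, we have $b_j\le x\le a$ and $a-b_j\ge\eta a$. Therefore
\[
|z-\rho'b_j|\le(1-\delta/4)(a-b_j)+2\zeta a\le(t_0-b_j)-\zeta a .
\]
In particular, $|z-\rho'b_j|^2\le(t_0-b_j)^2-\zeta^2a^2$. Integrating over $\rho'$ and using \eqref{eq:crowd} gives
\[
\tilde\mu(|z|)\ge\frac{\varphi(0)}{4}\,e^{\zeta^2a^2/2}\int_{\rho-\zeta}^{\rho+\zeta}\pi(\rho')\,d\rho' .
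\]
Thus $\tilde\mu$ diverges in probability under both $k_a$ and $k_b$.

It remains to replace $\tilde\mu$ by $\mu$ under $k_a$. On the set $\{\mu\le M,\ \tilde\mu\ge3M\}$, the integrand in \eqref{eq:chi} is at least $M$. The Lebesgue measure of this set is thus at most $\xi(0)D^2/M$. Since $k_a\le1$,
\[
\limsup\int_{\{\mu\le M\}}k_a\le\xi(0)\Lambda^2/M .
\]
The left-hand side is nondecreasing in $M$, so it vanishes. This proves the claim.

Let $\mathsf P$ be the set of paired indices, and let $\mathsf H$ contain the other indices up to $r$. By \eqref{eq:score}, whenever $|\psi|\le1$,
\[
|\Psi(y)-\Psi(y')|\le\min\Bigl\{2,\ E|\Xi|\,\Bigl|\log\frac{1+y}{1+y'}\Bigr|\Bigr\}.
\]
Apply this at $y=|a_i+Z'|$ and $y'=|b_i+Z'|$ and take expectations. The result is
\begin{equation}
\|k_{a_i}-k_{b_i}\|_1\to0\qquad(i\in\mathsf P).
\label{eq:paired}
\end{equation}

\medskip\noindent\emph{Step 4: the resampled parts are close.}
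We show that
\begin{equation}
\limsup\int\bigl(\sqrt\nu-\sqrt{\tilde\nu}\bigr)^2\le\xi(0)\Lambda^2 .
\label{eq:bulk}
\end{equation}
The point is that this bound does not depend on $r$.

Put $\tau=\sum_{i\in\mathsf P}k_{a_i}$ and $f=\nu+\tau$, and define $\tilde\tau,\tilde f$ likewise. Since $\mu-f=\sum_{i\in\mathsf H}k_{a_i}\le\min(\mu,r)$,
\[
\int\bigl(\sqrt\mu-\sqrt f\bigr)^2\le\int\frac{(\mu-f)^2}{\mu}\le\sum_{i\in\mathsf H}\int k_{a_i}\min(1,r/\mu)\to0 .
\]
The same holds for $\tilde f$. By \eqref{eq:chi}, the quantity $e_h=\int_h^\infty(\sqrt f-\sqrt{\tilde f})^2$ therefore satisfies $\limsup e_h\le\xi(h)\Lambda^2$ for every fixed $h\ge0$.

On $[0,h]$, the masses of $\tau$ and $\tilde\tau$ tend to zero. This interval thus contributes at most $\xi(0)\Lambda^2+o(1)$ to \eqref{eq:bulk}. Split $(h,\infty)$ into two parts. Where $f+\tilde f\ge2(\tau+\tilde\tau)$, we have $\nu+\tilde\nu\ge(f+\tilde f)/2\ge\tau+\tilde\tau$, and so
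\[
\bigl(\sqrt\nu-\sqrt{\tilde\nu}\bigr)^2\le\frac{2(f-\tilde f)^2+2(\tau-\tilde\tau)^2}{\nu+\tilde\nu}
\le8\bigl(\sqrt f-\sqrt{\tilde f}\bigr)^2+2|\tau-\tilde\tau| .
\]
On the other part, $f+\tilde f$ has mass at most $4r$, and we use $(\sqrt\nu-\sqrt{\tilde\nu})^2\le|f-\tilde f|+|\tau-\tilde\tau|$. With Cauchy--Schwarz, the two parts give
\[
\int_h^\infty\bigl(\sqrt\nu-\sqrt{\tilde\nu}\bigr)^2\le8e_h+\sqrt{8re_h}+2\|\tau-\tilde\tau\|_1 .
\]
Let $d\to\infty$, use \eqref{eq:paired}, and then let $h\to\infty$. This proves \eqref{eq:bulk}.

\medskip\noindent\emph{Step 5: comparison of the two experiments.}
Let $g=\nu/(d-r)$, and take $i\in\mathsf H$ and $n>d-r$. Consider $n-1$ independent draws from $g$ and one from $k_{a_i}$, in random order. Relative to $n$ independent draws $X_1,\ldots,X_n$ from $g$, their likelihood ratio is $n^{-1}\sum_jk_{a_i}(X_j)/g(X_j)$. The part of this average contributed by $\{\nu\ge M\}$ has variance at most $1/M$. Consequently, the mean absolute deviation of the likelihood ratio from one is at most
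\[
M^{-1/2}+2\int_{\{\nu<M\}}k_{a_i}.
\]
Because $\nu\ge\mu-r$ and $i$ is hidden, the integral tends to zero for each $M$. We may therefore replace the hidden draws, one at a time, by draws from $g$, at a total variation cost of $o(1)$. The same applies under $\tilde Q$, with $\tilde g=\tilde\nu/(d-r)$. By \eqref{eq:paired}, the paired draws also contribute $o(1)$ to the distance between $Q$ and $\tilde Q$.

What remains is a comparison of $d-|\mathsf P|$ independent draws from $g$ and from $\tilde g$. Their Hellinger affinity is
\[
\mathcal A=\Bigl\{1-\frac{1}{2(d-r)}\int\bigl(\sqrt\nu-\sqrt{\tilde\nu}\bigr)^2\Bigr\}^{d-|\mathsf P|},
\]
and \eqref{eq:bulk} gives $\liminf\mathcal A^2\ge\exp\{-\xi(0)\Lambda^2\}$. Their total variation distance is at most $(1-\mathcal A^2)^{1/2}$. Substitute this in \eqref{eq:reduction} and let $r\to\infty$. The theorem follows with $C=6C_0$.
\end{proof}

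\begin{remark}[Why a margin is needed]
\label{rem:margin}
Without a margin, no infimum over pairs can characterize resolvability for all such classes. Let $\theta^0=(d,2d,\ldots,d^2)$. Let $\cN$ consist of its signed permutations, and $\cM$ of the signed permutations of all $\theta^0+v$ with $\|v\|_2=d^{1/8}$. For each given $v$, sorting the magnitudes and applying a linear test separates the two orbits, with error tending to zero uniformly in $v$. Now give $v$ independent coordinates $\pm d^{-3/8}$. The second moment of the likelihood ratio against $\theta^0$ is $\cosh(d^{-3/4})^d\to1$, so $R^*(\cN,\cM)\to1$.
\end{remark}

\subsection{Achievability}

\begin{proposition}[The minimum-distance rule]
\label{prop:upper}
For every $d$ and all nonempty $\cN,\cM\subset\R^d$ with $\lambda=\lambda(\cN,\cM)>0$, the rule
\[
\hat\phi=\one\Bigl\{\inf_{\vartheta\in\cM}A(\vartheta)<\inf_{\vartheta\in\cN}A(\vartheta)\Bigr\}
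\]
has worst-case sum of errors at most $8/\lambda^2$. If $\lambda>\alpha^{-1/2}$, then for every $\theta$ in either class, $\mathcal C_\alpha$ meets the other class with probability at most $(\lambda-\alpha^{-1/2})^{-2}$.
\end{proposition}

\begin{proof}
If the rule errs at $\theta$, the infimum of $A$ over the other class is at most $A(\theta)$. By \eqref{eq:basic}, this forces $A(\theta)\ge\lambda/2$, an event of probability at most $4/\lambda^2$. Similarly, if $\mathcal C_\alpha$ meets the other class, then $A(\theta)\ge\lambda-\alpha^{-1/2}$.
\end{proof}

\subsection{The three regimes for symmetric norms}

For a given norm, let $\Delta_d^*(\eps)$ be the infimum of thresholds at which $R_d^*(\eps)\le\frac12$. Let $\Delta_d^\circ(\eps)$ be the infimum of thresholds at which $\lambda_d(\eps)\ge4$.

\begin{corollary}[The resolution law]
\label{cor:regimes}
Fix $0<\eps'<\eps<1$. For any sequence of symmetric norms and thresholds, as $d\to\infty$:
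\begin{enumerate}[label=(\roman*)]
\item if $\lambda_d(\eps)\to0$, then $R_d^*(\eps')\to1$;
\item if $\lambda_d(\eps)$ is bounded, then $\liminf R_d^*(\eps')>0$;
\item if $\lambda_d(\eps)\to\infty$, then $R_d^*(\eps)\to0$.
\end{enumerate}
Moreover, there are $C'$ and $d_0$, depending only on $\eps$ and $\eps'$, such that every symmetric norm in dimension $d\ge d_0$ satisfies
\[
\Delta_d^*(\eps)\le\Delta_d^\circ(\eps)\le C'\Delta_d^*(\eps').
\]
\end{corollary}

\begin{proof}
With $\delta=(\eps-\eps')/6$, inequality \eqref{eq:stable} gives $\cN_d(\eps)^\delta\subset\cN_d(\eps')$ and $\cM_d(\eps)^\delta\subset\cM_d(\eps')$. Parts (i) and (ii) follow from Theorem~\ref{thm:lower}. Part (iii) and the inequality $\Delta_d^*(\eps)\le\Delta_d^\circ(\eps)$ follow from Proposition~\ref{prop:upper}.

Theorem~\ref{thm:lower} applies to arbitrary sequences. Hence there are $\beta>0$ and $d_0$ such that $\lambda_d(\eps)<4$ implies $R_d^*(\eps')\ge\beta$ for $d\ge d_0$, whatever the norm and threshold. Suppose that $R_d^*(\eps')\le\frac12$ at threshold $\Delta$, and take a rule with risk at most $\frac23$. By sufficiency, an observation from $N(\theta,I)$ can be converted into $k$ independent observations from $N(\theta/\sqrt k,I)$. Average the rule over them and apply Hoeffding's inequality. This gives risk at most $2e^{-k/18}$ at threshold $\sqrt k\,\Delta$. If $2e^{-k/18}<\beta$, then $\lambda_d(\eps)\ge4$ at that threshold. Take $C'=\sqrt k$.
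\end{proof}

\subsection{One procedure for all symmetric questions}

Let $\hat\theta$ be a measurable choice with $A(\hat\theta)\le1+\inf_\vartheta A(\vartheta)$. Neither $\hat\theta$ nor $\mathcal C_\alpha$ depends on a norm, a threshold or a margin.

\begin{corollary}[Simultaneous optimality]
\label{cor:universal}
Let $d\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $R^*(\cN_d^\delta,\cM_d^\delta)\to0$ for some fixed $\delta\in(0,1]$. Then the rule $\hat\phi$ for $\cN_d$ versus $\cM_d$ has risk tending to zero. For each fixed $\alpha\in(0,1)$, the set $\mathcal C_\alpha$ excludes the wrong class with probability tending to one, uniformly over both classes.
\item Take any sequence of symmetric norms and thresholds. Suppose that some estimator $T_d$ satisfies
\[
\sup_{\theta\in\R^d}P_\theta\bigl\{\bigl|T_d-\|\theta\|\bigr|>\eta\max(\|\theta\|,\Delta_d)\bigr\}\to0
\quad\text{for every }\eta>0 .
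\]
Then $\|\hat\theta\|$ has the same property.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), Theorem~\ref{thm:lower} rules out any subsequence on which $\lambda(\cN_d,\cM_d)$ is bounded. Proposition~\ref{prop:upper} then applies.

In (ii), $D(\theta,\hat\theta)\le2A(\theta)+1$ is bounded in probability, uniformly in $\theta$. If the conclusion failed, there would be deterministic $\theta,\tilde\theta$, along a subsequence, with $D(\theta,\tilde\theta)$ bounded and
\[
\bigl|\|\theta\|-\|\tilde\theta\|\bigr|\ge\eta\max(\|\theta\|,\|\tilde\theta\|,\Delta_d)
\]
for some $\eta>0$. Compare $T_d$ with the midpoint of these two norms. By \eqref{eq:stable}, this test consistently separates $\{\theta\}^\delta$ from $\{\tilde\theta\}^\delta$ for a small fixed $\delta$. That contradicts Theorem~\ref{thm:lower}.
\end{proof}

\paragraph{Two familiar norms.}
For the maximum norm, thresholding $\max_i|Y_i|$ is consistent if $2\eps\Delta_d\ge(1+\eta)\sqrt{2\log d}$ for a fixed $\eta>0$. For the Euclidean norm, thresholding $\sum_iY_i^2$ is consistent if $\Delta_d/d^{1/4}\to\infty$. Both conditions survive a small decrease in $\eps$. The minimum-distance rule is therefore consistent under the same conditions, including the same constant in the first one.

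\section{Exact thresholds for population norms}

The index reduces a composite decision problem to a question about two vectors. We now answer that question for a broad family of norms.

A \emph{population norm} is a norm $\|\cdot\|_E$ on $L^q[0,1]$, for some $1\le q<\infty$, that depends only on the law of $|X|$ and satisfies $\|X\|_E\le C_E\|X\|_q$. We write $\|G\|_E$ for the norm of a variable with law $G$. Applied to the empirical law of $\theta_1,\ldots,\theta_d$, it defines a symmetric norm in each dimension. Examples include $(d^{-1}\sum_i|\theta_i|^p)^{1/p}$, the mean of the largest tenth of the magnitudes, and finite sums and maxima of such norms.

Define $\kappa_E(\eps)$ as the supremum of all $\kappa\ge0$ for which there are symmetric variables $X,\tilde X\in L^q$ with
\begin{equation}
Ee^{iuX}=Ee^{iu\tilde X}\ \ (|u|\le1),\qquad
\|X\|_E\le(1-\eps)\kappa,\qquad
\|\tilde X\|_E\ge(1+\eps)\kappa .
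\label{eq:extremal}
\end{equation}
This function is nonincreasing in $\eps$. It is also finite. To see this, fix an independent symmetric variable $W$ with a Schwartz density whose Fourier transform is supported in $[-1,1]$. Under \eqref{eq:extremal}, $X+W$ and $\tilde X+W$ have the same law. The triangle inequality then gives $\kappa_E(\eps)\le\|W\|_E/\eps$.

\begin{theorem}[The boundary for population norms]
\label{thm:exact}
Fix a population norm and $\eps\in(0,1)$. Suppose that $\Delta_d\sqrt{\log d}\to\kappa\in(0,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa<\kappa_E(\eps'')$ for some $\eps''\in(\eps,1)$, then $R_d^*(\eps)\to1$.
\item If $\kappa>\kappa_E(\eps')$ for some $\eps'\in(0,\eps)$, then $\lambda_d(\eps)\to\infty$ and $R_d^*(\eps)\to0$.
\end{enumerate}
In particular, for all but countably many $\eps$, the risk tends to one when $\kappa<\kappa_E(\eps)$ and to zero when $\kappa>\kappa_E(\eps)$.
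\end{theorem}

\begin{proof}
Write $\ell=\log d$ and $T=\sqrt\ell$. Hats denote Fourier transforms.

\medskip\noindent\emph{Part (i).}
Shrinking a pair from \eqref{eq:extremal} gives $X,\tilde X$ with $\|X\|_E<(1-\eps)\kappa$ and $\|\tilde X\|_E>(1+\eps)\kappa$, whose characteristic functions agree on $[-b,b]$ for some $b>1$.

We may assume that they have moments of all orders. Indeed, take an even Schwartz function $\omega\ge0$ with $\omega(0)=1$ and with $\hat\omega$ compactly supported. Multiply both laws by $\omega(x/M)$ and normalize. For large $M$, the normalizing constants coincide, and the interval of agreement shrinks by $O(1/M)$. The new laws converge to the old ones in $q$-Wasserstein distance, so their norms converge as well.

Fix $0<\gamma<b^2-1$ and an integer $k$ with $2k>q+1$. Let $\Gamma$ have density proportional to $(1+x^2)^{-k}$. Draw the effects independently from
\[
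(1-d^{-\gamma})\operatorname{Law}(X/T)+d^{-\gamma}\Gamma ,
\]
and define a second prior from $\tilde X$. Under the first prior, the empirical law of the $T\theta_i$ converges in probability to the law of $X$ in $q$-Wasserstein distance, because $T^qd^{-\gamma}\to0$. The same argument applies to the second prior. Each prior therefore gives probability tending to one to its class.

The marginal densities $f,\tilde f$ of one observation are at least a constant multiple of $d^{-\gamma}(1+y^2)^{-k}$. The Fourier transform of $f-\tilde f$ vanishes on $[-bT,bT]$. It equals $e^{-u^2/2}$ times a function whose derivatives of orders $0,\ldots,k$ are bounded uniformly in $d$. By Plancherel's theorem,
\[
d\int\frac{(f-\tilde f)^2}{f}\le O(d^{1+\gamma})\int(f-\tilde f)^2(1+y^2)^k\,dy
\le\ell^{O(1)}d^{1+\gamma-b^2}\to0 .
\]
The two product laws merge in total variation, which proves (i).

\medskip\noindent\emph{Part (ii).}
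Suppose that, along a subsequence, $\theta\in\cN_d(\eps)$ and $\tilde\theta\in\cM_d(\eps)$ have $D(\theta,\tilde\theta)$ bounded. We construct a pair satisfying \eqref{eq:extremal} with $\kappa$ and $\eps'$, which is a contradiction. Let $G,\tilde G$ be the empirical laws of $\theta,\tilde\theta$, symmetrized about zero. Fix $0<b<b_1<1$ and $\eta\in(0,1)$, and put $L=\ell^2$.

\emph{Approximate agreement.}
Let $\chi_0=\one_{[-L,L]}*N(0,\ell)$, $\chi=\chi_0*N(0,1)$ and $H=\chi\cdot(G-\tilde G)$. The function $\chi_0$ is entire. The even function
\[
g_u(y)=e^{u^2/2}\operatorname{Re}\{e^{iuy}\chi_0(y-iu)\}
\]
satisfies $Eg_u(x+Z)=\chi(x)\cos(ux)$. Since $V_\theta+V_{\tilde\theta}\le d/2$,
\[
|\hat H(u)|=\frac1d\Bigl|\int_0^\infty g_u'\,(m_\theta-m_{\tilde\theta})\Bigr|
\le\frac{D(\theta,\tilde\theta)}{\sqrt d}\Bigl\{\int_0^\infty g_u'(t)^2(1+t)^{3/2}\,dt\Bigr\}^{1/2}.
\]
For $|u|\le T$, a shift by $iu$ multiplies the modulus of the $N(0,\ell)$ density by at most $e^{1/2}$. The last integral is therefore at most $e^{u^2}\ell^{O(1)}$. It follows that $|\hat H|\le d^{-\gamma}$ on $[-b_1T,b_1T]$, for some $\gamma>0$ and all large $d$.

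\emph{Exact agreement.}
Choose a real even Schwartz function $K$ such that $\hat K=1$ on $[-b,b]$ and $\hat K=0$ outside $[-b_1,b_1]$. Let $B=H*\{TK(T\,\cdot)\}$. Fourier inversion gives $\|B\|_\infty=O(Td^{-\gamma})$. The decay of $\chi$ and $K$ gives $\int|x|^{q+1}|B|\le\ell^{O(1)}$. Splitting at $|x|=d^{\gamma/(2q+2)}$ shows that
\begin{equation}
\int(1+|x|^q)\,|B(x)|\,dx\le d^{-\gamma'}
\label{eq:small}
\end{equation}
eventually, for some $\gamma'>0$. With $B_\pm$ the positive and negative parts of $B$ and $\beta=\int B_-$, define
\[
F=\frac{G+B_-}{1+\beta},\qquad \tilde F=\frac{G-H+B_+}{1+\beta}.
\]
Here $G-H=(1-\chi)G+\chi\tilde G\ge0$ and $F-\tilde F=(H-B)/(1+\beta)$. Thus $F$ and $\tilde F$ are symmetric probability laws whose characteristic functions agree on $[-bT,bT]$. By \eqref{eq:small} and the triangle inequality,
\begin{equation}
\|F\|_E\le\|G\|_E+o(1/T).
\label{eq:F}
\end{equation}

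\emph{The norm of $\tilde F$.}
First, for large $d$,
\begin{equation}
c_{\tilde\theta}\{(1+\eta)t\}\le c_\theta(t)\qquad\text{for all }t\ge L/4 .
\label{eq:far}
\end{equation}
To prove this, put $t_0=(1+\eta/3)t$ and $t_1=(1+2\eta/3)t$. A violation would give $m_{\tilde\theta}(t_1)\ge m_\theta(t_0)+1-2de^{-\eta^2t^2/18}$. Lemma~\ref{lem:cross} would then make $D^2$ at least a multiple of $\sqrt L$.

Next we claim that, for large $d$ and all $t>0$,
\begin{equation}
\tilde G\{|x|>(1+\eta)^2t\}\le(1+\eta)\tilde F\{|x|>t\}+\ell^{-3q}\one\{t<2L\}.
\label{eq:tails}
\end{equation}
There are three ranges. If $t\le L/4$, use
\[
(1+\beta)\tilde F\{|x|>t\}\ge(G-H)\{|x|>t\}\ge\tilde G\{|x|>t\}-|\hat H(0)|-\sup_{|x|\le t}\{1-\chi(x)\}.
\]
Both error terms are bounded by a negative power of $d$. If $t>L/4$, then \eqref{eq:far} bounds the left-hand side of \eqref{eq:tails} by $G\{|x|>(1+\eta)t\}$. For $t\ge2L$ this suffices, because $(1+\beta)\tilde F\ge(1-\chi)G$ and $\sup_{|x|\ge2L}\chi(x)\to0$. For $L/4<t<2L$, recall that $F$ and $\tilde F$ coincide after convolution with the law of $W$. Hence
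\[
\frac{G\{|x|>(1+\eta)t\}}{1+\beta}\le F\{|x|>(1+\eta)t\}\le\tilde F\{|x|>t\}+2P(|W|>\eta L/8).
\]
The last term decays faster than every power of $\ell$. This proves \eqref{eq:tails}.

Appendix~A.1 turns \eqref{eq:tails} into $\|\tilde G\|_E\le(1+\eta)^3\|\tilde F\|_E+O(1/\ell)$. Let $X$ and $\tilde X$ be $bT$ times variables with laws $F$ and $\tilde F$. Their characteristic functions agree on $[-1,1]$. Together with \eqref{eq:F}, we obtain
\[
\|X\|_E\le(1-\eps)\kappa+o(1),\qquad
\|\tilde X\|_E\ge\frac{b(1+\eps)\kappa}{(1+\eta)^3}-o(1).
\]
For $b$ near one and $\eta$ small, this pair eventually satisfies \eqref{eq:extremal} with $\kappa$ and $\eps'$. Hence $\lambda_d(\eps)\to\infty$, and Proposition~\ref{prop:upper} completes (ii).

The final assertion holds at every continuity point of the monotone function $\kappa_E$.
\end{proof}

The constant $\kappa_E(\eps)$ can vanish. It does so for $L^p$ with $p$ an even integer, since the characteristic function near zero determines the $p$th moment. Among the $L^p$ norms, these are the only exceptions. Write $\kappa_p$ for the constant of $L^p$.

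\begin{corollary}[A zero--one transition for $\ell_p$ relevance]
\label{cor:lp}
Let $1\le p<\infty$ not be an even integer, and let $\|\theta\|=(d^{-1}\sum_i|\theta_i|^p)^{1/p}$. For every $\eps\in(0,1)$, we have $0<\kappa_p(\eps)<\infty$. If $\Delta_d\sqrt{\log d}\to\kappa\in(0,\infty)$, then
\[
R_d^*(\eps)\longrightarrow
\begin{cases}
1,&\kappa<\kappa_p(\eps),\\
0,&\kappa>\kappa_p(\eps).
\end{cases}
\]
The minimum-distance rule attains the second limit.
\end{corollary}

\begin{proof}
Appendix~A.2 shows that $\kappa_p$ is positive and continuous on $(0,1)$. Apply Theorem~\ref{thm:exact} and Proposition~\ref{prop:upper}.
\end{proof}

\section{Discussion}

\subsection{Detection and relevance have different boundaries}

In the normalized $\ell_p$ norm, departure from $\theta=0$ becomes detectable at order $d^{-1/4}$ for $1\le p\le2$, and at order $d^{-1/(2p)}$ for $2\le p<\infty$ \citep{ingstersuslina2003}. Unless $p$ is even, Corollary~\ref{cor:lp} places the relevance boundary at the much larger order $(\log d)^{-1/2}$. On the original scale, the transition occurs when
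\[
\sqrt{nI_0\log d}\;\Delta_n=\kappa_p(\eps).
\]
Pooling $d$ effects can thus make a threshold resolvable even when the scalar index tends to zero. For these norms, however, pooling multiplies the usable information only by $\log d$.

\subsection{What significance counts contain}

A significant estimate need not be a relevant one. Yet the counts of significant estimates, taken over all levels, are enough to decide every resolvable question about unordered magnitudes, in the sense of Corollary~\ref{cor:universal}. What must change is the reference curve. A detection test compares the counts with their expectation at zero. A relevance analysis compares them with their expectation at each negligible and each meaningful vector.

\subsection{Limitations and extensions}

First, the estimates are assumed to be exactly Gaussian and independent, with a common known standard error. With unequal known standard errors, the results apply to symmetric criteria for the standardized effects. We do not claim a transfer to general regular models in growing dimension.

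Second, the lower bound gives up a fixed, arbitrarily small margin in both sizes and counts. Remark~\ref{rem:margin} shows that some margin is necessary for general classes. Margins that shrink with $d$ are not covered.

Third, when the index has a finite positive limit, we bound the minimax risk but do not determine it. The constant $\kappa_p(\eps)$ is characterized by \eqref{eq:extremal}, and we have no closed form for it.

Finally, the results concern statistical resolution. Minimizing $A$ over a class can be a nonconvex problem, and we make no claim about its computational cost.

\section{Conclusion}

In one dimension, the resolvability of a relevance threshold can be read from two parameter values. The same is true for a growing number of independent Gaussian estimates and any symmetric norm, once an arbitrarily small margin is allowed. The two vectors must be compared through their expected significance curves. If every negligible curve is far from every meaningful curve, a minimum-distance rule succeeds. If even one pair remains close, no procedure is consistent at any smaller margin.

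\section*{Appendix}

\subsection*{A.1 From tail counts to norms}

Let $c\ge1$, $r\in[0,1]$ and $L\ge0$. Suppose that
\[
P(|X|>t)\le c\,P(|\tilde X|>t)+r\one\{t<L\}\qquad\text{for all }t>0 .
\]
Write $X^*$ for the decreasing rearrangement of $|X|$ on $[0,1]$. For each $u\in[0,1]$,
\[
\int_0^uX^*=\int_0^\infty\min\{u,P(|X|>t)\}\,dt
\le\int_0^u\bigl(c\tilde X^*+L\one_{[0,r]}\bigr).
\]
Symmetric norms on $\R^d$ are monotone under weak majorization of magnitudes \citep[Chapters II and IV]{bhatia1997}. Apply this to the empirical laws of $\vartheta/(1+\delta)$ and $\theta$, with $c=1+\delta$ and $r=0$. The result is \eqref{eq:stable}.

For a population norm, average both decreasing functions over $k$ equal subintervals, apply the same fact in $\R^k$, and let $k\to\infty$. The averages converge in $L^q$, so
\[
\|X\|_E\le c\|\tilde X\|_E+C_EL\,r^{1/q}.
\]

\subsection*{A.2 Positivity and continuity of $\kappa_p$}

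Let $1\le p<\infty$ not be an even integer. Let $\mathcal S$ be the set of pairs $(E|X|^p,E|\tilde X|^p)$ arising from symmetric variables in $L^p$ whose characteristic functions agree on $[-1,1]$. Taking mixtures shows that $\mathcal S$ is convex.

We first show that $\mathcal S$ contains pairs $(a,b)$ with $b/a$ arbitrarily large. Fix an integer $m$ with $2m>p+1$. For $Q\ge2$, put $x_j=Q^{-j}$ and
\[
f(z)=\sin z\prod_{j=1}^m(z^2-x_j^2),\qquad
\Sigma=\sum_{x:\,f(x)=0}\frac{\delta_x}{f'(x)}.
\]
This is a finite symmetric signed measure. For $|u|\le1$, the function $e^{iuz}/\sin z$ is uniformly bounded on the boundaries of the centered squares with half-side $(k+\frac12)\pi$, $k\ge1$. The residue theorem therefore gives $\hat\Sigma(u)=0$. After division by their common mass, the positive and negative parts of $\Sigma$ are laws whose characteristic functions agree on $[-1,1]$.

Let $v_0$ be the contribution of the multiples of $\pi$ to $\int|x|^p\,d|\Sigma|$, and let $v_j$ be the contribution of $\pm x_j$. With constants depending only on $m$ and $p$,
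\[
v_0\asymp1,\qquad |f'(x_j)|\asymp x_j^{2(m-j+1)}\prod_{i<j}x_i^2 .
\]
Consequently,
\[
\frac{v_{j+1}}{v_j}\asymp Q^{2(m-j)-p},\qquad j=0,\ldots,m-1 .
\]
The exponents decrease with $j$, the first is positive, and none is zero. Hence, as $Q\to\infty$, a single $v_j$ with $j\ge1$ exceeds the sum of all the others by a diverging factor. The atoms $\pm x_j$ have the same sign. Choosing the part of $\Sigma$ that contains them as the law of $\tilde X$ proves the assertion. It follows that $\kappa_p(\eps)>0$ for every $\eps\in(0,1)$.

For continuity at $\eps$, let $\kappa_-\ge\kappa_+$ be the left and right limits of $\kappa_p$ there. Put $R=\{(1+\eps)/(1-\eps)\}^p$, and fix $(a_0,b_0)\in\mathcal S$ with $b_0>Ra_0$. Take $0<\kappa<\kappa_-$ and $\zeta\in(0,1)$. Shrinking both variables preserves agreement on $[-1,1]$. So, for each $\eps'<\eps$, there is $(a,b)\in\mathcal S$ with
\[
a\le\{(1-\eps')\kappa\}^p,\qquad b\ge\{(1+\eps')\kappa\}^p .
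\]
When $\eps'$ is close to $\eps$, the mixture $(a_\zeta,b_\zeta)=(1-\zeta)(a,b)+\zeta(a_0,b_0)$ satisfies $b_\zeta>Ra_\zeta$. It is then feasible in \eqref{eq:extremal} for every $\eps''$ slightly larger than $\eps$, with value $b_\zeta^{1/p}/(1+\eps'')$. Thus
\[
\kappa_+\ge(1-\zeta)^{1/p}\,\frac{1+\eps'}{1+\eps}\,\kappa .
\]
Let $\eps'\uparrow\eps$, then $\zeta\downarrow0$, and then $\kappa\uparrow\kappa_-$. This gives $\kappa_+=\kappa_-$.

\end{document}
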